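\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{paralist}

\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Gossip Leaves Crumbs: Tight Bounds on Routing Tables in Geographically Distributed Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The load of $m$ geographically distributed servers can always be balanced optimally with routing tables that have fewer than $2m$ entries in total. The distributed algorithm of Skowron and Rzadca looks for the optimum by rebalancing random pairs of servers, and it may be stopped at any time. We determine how large its tables can be when it is stopped.

Suppose that all load starts at its owners, and that each step optimally rebalances a uniformly random group of $g$ servers, leaving an acyclic assignment on the group. For all $2\le g\le m$, the expected number of entries, in the worst case over instances and times, is $\Theta(m^{3/2}/\sqrt g)$. The lower bound uses linear load functions and restricts where a server may relay. For pairs it also holds with unrestricted relaying and metric latencies.

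We then show that sparse tables cost time. We give an instance with identical servers and metric latencies, started from the optimum that preceded a load spike, on which the algorithm of Skowron and Rzadca saves a constant fraction of the total processing time in $O(m^{3/2})$ steps. If an algorithm uses uniformly random pairs, never overshoots a transfer, and obtains such a saving in $T$ steps with $S$ entries, then $ST=\Omega(m^3)$. On a second instance, whose initial error is small, the same tradeoff holds for all random-pair algorithms that never exceed the initial cost. Both tradeoffs are attained with $S$ and $T$ of order $m^{3/2}$.
\end{abstract}

\section{Introduction}

A load balancing plan has to be written down. Every site of a world-wide service keeps a routing table that says which share of its requests goes to which server. Every entry of this table is a route that must be stored, monitored and updated. An operator thus wants a plan that is both fast and short.

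At the optimum the two wishes do not conflict. Liu~et~al.~\cite{liu} showed that some optimal plan for $m$ servers has at most $2m-1$ entries in total. Skowron and Rzadca~\cite{impatient}, extending their work on linear load functions~\cite{delay}, recall this fact as evidence that the model is practical. They propose a distributed algorithm, MinE, in which two random servers pool their requests and divide them in the best possible way. MinE is an any-time algorithm, so the plan that gets deployed is an intermediate one. The bound $2m-1$ says nothing about such a plan.

In this paper we ask how much of the sparsity of the optimum survives in a gossip algorithm. The answer comes from the birthday paradox. A step of MinE cuts the load of at most one owner in two. Two pieces can be glued together only when the servers that hold them meet. If each owner has $d$ pieces, then a random pair of servers has about $d^2/m$ owners in common, so gluing catches up with cutting at $d\approx\sqrt m$. This suggests an upper bound. Most of our work goes into showing that the cutting can really go on for that long, and that other rules for dividing the load cannot avoid it without losing time.

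Earlier analyses of pairwise balancing concentrate on time. They include the convergence bounds for MinE~\cite{impatient} and for random block descent under a linear constraint~\cite{necoara}, and the lower bound of Feuilloley~et~al.~\cite{feuilloley} for match-and-balance algorithms. The closest work on sparsity concerns optimal transport. Xie~et~al.~\cite{xie} report that their random block descent produces sparse plans in experiments. Li and Yamashita~\cite{li} keep the plan sparse by putting the whole current basis into every block, which a small group of servers cannot do. The sparsity lower bound for Frank--Wolfe methods~\cite{jaggi} uses a problem in which all good solutions are dense, whereas here a sparse optimum always exists. We know of no earlier nontrivial bound on the tables of MinE.

We borrow two ideas from other areas. Counting common owners of pairs of servers is the argument of K\H{o}v\'ari, S\'os and Tur\'an~\cite{kst}. The fact that rare objects seldom meet underlies lower bounds for population protocols~\cite{doty,alistarh}, where the memory in question is the number of states of an agent.

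\medskip
\textbf{Our results are as follows.}
\begin{inparaenum}[(i)]
\item Let each step rebalance a uniformly random group of $g$ servers optimally and acyclically, starting with all load at its owners. The worst-case expected number of entries is $\Theta(m^{3/2}/\sqrt g)$ (Section~\ref{sec:size}). This interpolates between MinE, for $g=2$, and the linear bound of Liu~et~al., for $g=m$. The lower bound for general $g$ forbids some routes; for MinE we also prove it with metric latencies.
\item For random-pair algorithms that never overshoot a transfer, we give an instance on which saving a constant fraction of the cost in $T$ steps with $S$ entries requires $ST=\Omega(m^3)$ (Section~\ref{sec:cautious}). MinE attains this bound. On this instance, ending with $O(m)$ entries makes such an algorithm slower than MinE by a factor $\Omega(\sqrt m)$, and keeping all tables of constant size throughout makes it slower by a factor $\Omega(m)$.
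\item On another instance, with a small initial error, we prove $ST=\Omega(m^3)$ for removing a constant fraction of the error by any random-pair algorithm that never exceeds the initial cost. We also give an algorithm that attains this bound (Section~\ref{sec:safe}).
\end{inparaenum}

The two tradeoffs start from a sparse plan that was optimal before a load spike. They hold even if the algorithm knows the whole instance and has unlimited computing power. On the positive side, (i) shows that a step of MinE handles only $O(\sqrt m)$ nonzero records in expectation, although its description loops over all $m$ owners.

\section{Preliminaries}

We recall the single-hop model of~\cite{impatient}, define the classes of algorithms that we study, and locate the known results among them.

\subsection{Model}

\noindent\textbf{Assignments and their cost.}\quad
Each of $m$ servers owns some divisible load. An \emph{assignment} places $r_{ki}\ge0$ units of the load of owner $k$ on server $i$. The load $r_{kk}$ is \emph{at home}. Server $i$ has load $l_i=\sum_k r_{ki}$ and a convex, non-decreasing, twice differentiable load function $f_i$. With $h_i(l)=lf_i(l)$, the total processing time, or \emph{cost}, is
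\[
\Phi=\sum_i h_i(l_i)+\sum_{k,i}c_{ki}r_{ki}.
\]
Here $c_{ki}$ is the latency and $c_{kk}=0$. As in~\cite{impatient}, an infinite latency forbids a route. Latencies are \emph{metric} if they are finite, symmetric and satisfy the triangle inequality. The \emph{error} is the difference between $\Phi$ and its minimum. The \emph{price} of server $i$ is $p_i=h_i'(l_i)$.

A \emph{linear} server of speed $s_i$ has $f_i(l)=l/(2s_i)$, and so $p_i=l_i/s_i$. In all our examples $f_i(0)=0$, $f_i'>0$, and latencies between distinct servers are positive. Hence the efficient $\epsilon$-load assumption of~\cite{impatient} holds, and prices strictly increase with the load. We take the maximal allowed loads so large that they play no role.

\medskip
\noindent\textbf{Routing tables.}\quad
An \emph{entry} is a pair $(k,i)$ with $r_{ki}>0$. The table of owner $k$ has $d_k$ entries. We write $S_t$ and $\Phi_t$ for the values of $\sum_k d_k$ and $\Phi$ after $t$ steps. In a \emph{cold start} all load is at home, so $S_0\le m$.

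\medskip
\noindent\textbf{Gossip algorithms.}\quad
In step $t=0,1,\dots$ of a \emph{$g$-gossip algorithm}, a set $G$ of $g$ servers is drawn uniformly and independently of the past. The algorithm then redistributes among the servers of $G$ the requests located on them. It may use the whole instance and the whole history. Throughout,
\[
\nu=\frac mg,\qquad \lambda=\frac{g(g-1)}{m(m-1)},\qquad\text{so that}\qquad \lambda\nu=\frac{g-1}{m-1}.
\]
Two given servers are both in $G$ with probability $\lambda$. A prime on a state variable denotes its value after the step. For a horizon $T$, a bar denotes the average of expectations, as in $\overline S=\frac1T\sum_{t<T}\E S_t$.

\begin{definition}[Types of algorithms]
A gossip algorithm is
\begin{compactitem}
\item \emph{exact} if each step minimizes $\Phi$ over all redistributions within $G$;
\item \emph{acyclic} if, after each step, the entries $(k,i)$ with $i\in G$ form a forest in the bipartite graph of owners and servers;
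\item \emph{cautious} (for $g=2$) if $p'_j+c_{kj}\le p'_i+c_{ki}$ whenever a step decreases $r_{ki}$ and increases $r_{kj}$;
\item \emph{safe} if $\Phi_t\le\Phi_0$ for all $t$.
\end{compactitem}
\end{definition}

\subsection{Motivation}

\noindent\textbf{Sparse optima.}\quad
An exact step can always be made acyclic. If the entries contain a cycle, we shift requests around it, in a direction that does not increase the total latency, until an entry vanishes. The loads do not change. For $g=m$ this is the bound $2m-1$ of~\cite{liu}.

\medskip
\noindent\textbf{MinE.}\quad
MinE is a $2$-gossip algorithm, and it is exact~\cite[Section~5.1]{impatient}. It puts all requests of the pair on $i$ and goes through the owners $k$ in increasing order of $c_{kj}-c_{ki}$, each time moving the best amount to $j$ (the smallest one, in case of a tie). Once some requests of an owner stay on $i$, moving those of a later owner cannot help. Thus at most one owner ends up on both servers, and MinE is acyclic.

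\medskip
\noindent\textbf{Variants of MinE.}\quad
A cautious step never moves so much that returning a little would be profitable. Exact steps are cautious. So are the obvious attempts to keep tables small, such as skipping a meeting, refusing to open an entry, or optimizing over only some of the owners. Safety is a minimal requirement for an any-time algorithm: stopping it should not be worse than never running it.

\section{Characterization of fragmentation}

This section collects three tools. They describe how entries accumulate, how prices evolve, and how slowly small entries combine into large ones.

Fix a gossip algorithm and the history before a step. An ordered pair $(k,i)$ of distinct servers is \emph{eager} if, conditioned on $k,i\in G$, the following event has probability at least $1/2$: the step increases $r_{ki}$, leaves $r_{kk}$ positive, and changes no $r_{kj}$ with $j\notin\{k,i\}$.

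\begin{lemma}\label{lem:eager}
Let $T\ge m^2$ and $0<\alpha\le1$. For $t<T$, let $F_t$ be a set of eager pairs, determined by the history, with at most $\nu$ pairs $(k,i)$ for each $k$. If $\overline{|F|}\ge\alpha m\nu$, then $\overline S\ge\alpha^2m\sqrt\nu/64$.
\end{lemma}
\begin{proof}
Let $D=\lfloor\alpha\sqrt\nu/8\rfloor$. If $D=0$, the claim follows from $S_t\ge|F_t|/\nu$. Otherwise $D\ge\alpha\sqrt\nu/16$, and we consider
\[
\Psi=\sum_k\min(d_k,D)\in[0,mD].
\]

At most $S_t$ pairs of $F_t$ are already entries, and at most $\nu S_t/D$ have $d_k\ge D$. Each remaining pair $(k,i)$ raises the $k$-th term of $\Psi$ by one with probability at least $\lambda/2$. For a fixed $k$ these events are disjoint. As $D\le\nu$, the expected sum of the increases is at least $\frac\lambda2(|F_t|-2\nu S_t/D)$.

To bound the decreases, fix $\min(d_k,D)$ servers that hold requests of $k$, and let $H$ of them be in $G$. If $H\ge1$, some server of $G$ still holds requests of $k$ after the step. So the $k$-th term falls by at most $(H-1)_+\le\binom H2$, whose expectation is at most $\lambda D^2/2$.

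Summing over $t<T$ and using $D^2\le\alpha\nu/4$, we get
\[
mD\ \ge\ \frac{\lambda\nu T}{2}\left(\frac{3\alpha m}{4}-\frac{2\overline S}{D}\right).
\]
Since $\lambda\nu T\ge m$, the bracket is at most $2D\le\alpha m/4$. Hence $\overline S\ge\alpha mD/4$, which gives the claim.
\end{proof}

All our metric examples use one network.

\begin{definition}[Four-region network]
There are $m=4N$ servers in four regions $A,B,M,C$ of size $N$. Only the servers of $A\cup B$ own load. The latency is $4$ between $M$ and $A\cup B$, it is $5$ between $B$ and $C$, and it is $7$ between any other two distinct servers.
\end{definition}

These latencies are metric. In our examples $A$ wants to send load to $M$, and $M$ makes room by passing requests of $B$ on to $C$.

Let $\pi_i=5$ on $A\cup B$, $\pi_i=1$ on $M$, and $\pi_i=0$ on $C$. Define the \emph{reduced price} $q_i=p_i-\pi_i$ and, for $k\in A\cup B$, the \emph{reduced latency} $\hat c_{ki}=c_{ki}+\pi_i-5$. Then
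\begin{equation}\label{eq:reduced}
\Phi=\sum_i\bigl(h_i(l_i)-\pi_il_i\bigr)+\sum_{k,i}\hat c_{ki}r_{ki}+\text{const}.
\end{equation}
We call $(k,i)$ \emph{tight} if $\hat c_{ki}=0$. An owner in $A$ is tight at home and on $M$. An owner in $B$ is tight at home and on $M\cup C$. In all other cases $\hat c_{ki}\ge2$.

\begin{lemma}\label{lem:window}
Suppose that all entries are tight and all reduced prices lie in an interval of length less than $2$. After a cautious step, all entries are tight, and the new reduced prices of the two servers lie between their old ones.
\end{lemma}
\begin{proof}
If the two loads do not change, neither do the prices. Otherwise name the servers $i,j$ so that $l_j$ grows. Requests of some owner $k$ move from $i$ to $j$, and $\hat c_{ki}=0$, so $q'_j+\hat c_{kj}\le q'_i$. Therefore $q_j\le q'_j\le q'_i\le q_i$. In both cases, caution bounds the reduced latency of any new entry by $|q'_i-q'_j|<2$. Such an entry is tight.
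\end{proof}

For $a\in A$, let $x_a=\sum_{i\ne a}r_{ai}$ be its load away from home, and let $X=\sum_{a\in A}x_a$. A positive increase of $x_a$ in a step is a \emph{shipment}. Let $Y_t$ be the sum of the squares of the shipments in step $t$. We measure how coarse the shipped load is by
\[
Q=\sum_{a\in A}\sum_{i\ne a}r_{ai}^2 .
\]
By the Cauchy--Schwarz inequality, any $s$ of these entries carry at most $\sqrt{sQ}$ load. In particular,
\begin{equation}\label{eq:cs}
X_t^2\le S_tQ_t .
\end{equation}

\begin{lemma}\label{lem:merge}
Suppose that a $2$-gossip algorithm starts with $X=0$ and always keeps $\sum_a x_a^2\le9N$. Then
\[
\E Q_T\le\frac{9T}{m}+2\sum_{t<T}\E Y_t .
\]
\end{lemma}
\begin{proof}
Fix $a\in A$ and consider its part of $Q$. A step on a pair $\{i,j\}$ not containing $a$ increases it by at most $2r_{ai}r_{aj}$. A step on $\{a,j\}$ increases it by at most $2r_{aj}y+y^2\le r_{aj}^2+2y^2$, where $y$ is the shipment of $a$, or $0$ if there is none. Over all pairs, the terms $2r_{ai}r_{aj}$ and $r_{aj}^2$ add up to $x_a^2$. So the expected increase of $Q$ in step $t$ is at most $9N/\binom m2+2\E Y_t\le 9/m+2\E Y_t$.
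\end{proof}

\section{The size of the routing tables}\label{sec:size}

\subsection{Upper bound}

The upper bound does not depend on the load functions or on the latencies.

\begin{theorem}\label{thm:upper}
Every acyclic $g$-gossip algorithm satisfies $\E S_t\le\max(S_0,\,9m^{3/2}/\sqrt g)$ for all $t$. For $g=2$, and so for MinE, $\E S_t\le\max(S_0,\,m^{3/2}+m)$.
\end{theorem}
\begin{proof}
Let $H_k$ servers of $G$ hold requests of $k$ before the step. The forest left by the step has at most $|\{k:H_k\ge1\}|+g-1$ edges. Hence
\[
S_{t+1}-S_t\le g-1-\sum_k(H_k-1)_+ .
\]
Let $H$ count the members of $G$ among $d$ fixed servers, and put $\varphi(d)=\E(H-1)_+$. The difference $\varphi(d+1)-\varphi(d)$ is the probability that $G$ contains the added server and at least one of the other $d$. This is non-decreasing in $d$. So $\varphi$, interpolated linearly on $[0,m]$, is convex and non-decreasing, with $\varphi(0)=0$. By Jensen's inequality,
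\[
\E S_{t+1}\le\E S_t+g-1-m\,\varphi(\E S_t/m).
\]
Thus, if $\varphi(d^*)\ge(g-1)/m$, induction gives $\E S_t\le\max(S_0,\,md^*+g-1)$.

For $g=2$ we have $\varphi(d)\ge d(d-1)/(m(m-1))$, and we take $d^*=\sqrt m+1/2$.

For general $g$, let $d=\lceil2\sqrt\nu\rceil+1$, so that $2d\le8\sqrt\nu$. If $2d>m$, the claim follows from $S_t\le m^2$. Otherwise we use $(H-1)_+\ge\binom H2-\binom H3$ and obtain
\[
\varphi(d)\ge\lambda\binom d2\left(1-\frac{(d-2)(g-2)}{3(m-2)}\right)\ge2\lambda\nu\left(1-\frac{2}{3\sqrt\nu}\right)\ge\frac{2(g-1)}{3m}.
\]
By convexity $\varphi(2d)\ge2\varphi(d)$, so we can take $d^*=2d$.
\end{proof}

In particular, after a cold start the two servers in a step of MinE hold at most $2\sqrt m+2$ entries in expectation.

\subsection{Lower bounds}

The next theorem matches Theorem~\ref{thm:upper} for every group size. The tables are large on average over any prescribed horizon $T\ge m^2$, however ties are broken.

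\begin{theorem}\label{thm:groups}
For all $2\le g\le m$ and $T\ge m^2$ there is an instance with linear servers, and with $c_{ki}\in\{1,\infty\}$ for $k\ne i$, on which every exact $g$-gossip algorithm with a cold start has $\overline S=\Omega(m^{3/2}/\sqrt g)$. The implied constant is absolute.
\end{theorem}
\begin{proof}
If $m<8g$, it suffices to give every server some load. Otherwise we form $K=8g$ layers of $N=\lfloor m/K\rfloor$ servers each, so $\nu/16\le N\le\nu/8$. The remaining servers own nothing and cannot be reached. A \emph{link} $(k,i)$ leads from each server $k$ of layer $e\ge2$ to each server $i$ of layer $e-1$. Links have latency $1$, and all other routes are forbidden. There are $L=(K-1)N^2=\Theta(m\nu)$ links.

Let $\sigma=8g^3T$. The servers of the end layers $1$ and $K$ have speed $\sigma$, and the others have speed $1$. A server $i$ in layer $e_i$ owns $s_i(\sigma+2e_i)$ load. Let $u_i=p_i-\sigma-2e_i$ be the change of its price since the start, and let $W$ be the total load away from home. Expanding the quadratic cost gives
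\begin{equation}\label{eq:layers}
\Phi-\Phi_0=\frac12\sum_is_iu_i^2-W .
\end{equation}

\emph{The steps gain little.}
Let $\Gamma_t=\Phi_t-\Phi_{t+1}$, and let $\Delta_i=l'_i-l_i$. An exact step minimizes a convex quadratic over a convex set, so $\Gamma_t\ge\sum_i\Delta_i^2/(2s_i)$.

A \emph{run} is a maximal interval of layers that all meet $G$. The requests of an owner stay within two consecutive layers. Hence the step optimizes each run separately, and the $\Delta_i$ sum to zero on each run. For $i\in G$ in a layer, let $R_i$ be the number of layers in its run, and let $Z_t=\sum_iR_i^2\le g^3$.

We have $W'-W=-\sum_ie_i\Delta_i$. In each run we may subtract from $e_i$ the index of one of its layers. If the run contains an end layer we choose that one; it cannot contain both, as $K>g$. Only servers of speed $1$ keep a nonzero coefficient, and this coefficient is at most $R_i$ in absolute value. So $W'-W\le\sqrt{2Z_t\Gamma_t}$. Summing over $t<\tau$ gives
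\[
W_\tau^2\le2\Bigl(\sum_{t<\tau}Z_t\Bigr)\Bigl(\sum_{t<\tau}\Gamma_t\Bigr).
\]
By~\eqref{eq:layers}, the last sum is at most $W_\tau$. Therefore
\begin{equation}\label{eq:gain}
\sum_{t<\tau}\Gamma_t\le W_\tau\le2\sum_{t<\tau}Z_t .
\end{equation}
In particular $W\le\sigma/4$ up to time $T$. So every server in a layer keeps some load at home, and $|u_i|\le1/4$ in the end layers.

Given $i\in G$, any $\ell$ other layers all meet $G$ with probability at most $(N/\nu)^\ell\le8^{-\ell}$. Thus $R_i>\ell$ has probability at most $(\ell+1)8^{-\ell}$. It follows that $\E Z_t=O(g)$, and $\overline\Gamma=O(g)$ by~\eqref{eq:gain}.

\emph{Many links are eager.}
The \emph{slack} of a link is $z_{ki}=p_k-p_i-1=1+u_k-u_i$. Let $F_t$ be the set of links with positive slack. In the sum of all slacks the inner layers cancel, so
\begin{equation}\label{eq:slack}
\sum_{F_t}z_{ki}\ge L-N^2/2\ge L/2 .
\end{equation}
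Take $(k,i)\in F_t$ and condition on $k,i\in G$. With probability at least $1-4N/\nu\ge1/2$, no other member of $G$ lies in their two layers or in the two neighboring ones. Then $k$ and $i$ are alone in their run, whose only variable is $r_{ki}$. The step increases $r_{ki}$ until the slack is zero, because $k$ does not run out of load. This run gains at least $z_{ki}^2/4$.

So the links of $F_t$ are eager, and $\E\Gamma_t\ge\frac\lambda8\,\E V_t$, where $V_t=\sum_{F_t}z_{ki}^2$. Hence $\overline V=O(g/\lambda)=O(m\nu)$. By~\eqref{eq:slack} and the Cauchy--Schwarz inequality, $\overline{|F|}\cdot\overline V\ge L^2/4$. Thus $\overline{|F|}=\Omega(m\nu)$. Each owner has at most $N\le\nu$ links, and Lemma~\ref{lem:eager} completes the proof.
\end{proof}

For pairs, forbidden routes are not needed.

\begin{theorem}\label{thm:metric}
For every $m$ divisible by $4$ and every $T\ge m^2$ there is an instance with linear servers and metric latencies on which every exact $2$-gossip algorithm with a cold start has $\overline S=\Omega(m^{3/2})$.
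\end{theorem}
\begin{proof}
We use the four-region network. Let $\delta=N/(20T)$ and $\sigma=8T/\delta$. The servers of $M$ have speed $1$, and all others have speed $\sigma$. A server owns $(5+\delta)\sigma$ load in $A$, and $5\sigma$ load in $B$. Initially $q=\delta$ on $A$, $q=0$ on $B\cup C$, and $q=-1$ on $M$.

By Lemma~\ref{lem:window}, all entries stay tight and all reduced prices stay in $[-1,\delta]$. So the servers of $A\cup B$ hold only their own requests and never run out of them, and $A$ exchanges load only with $M$. The loads in $M$ are at most $2$, so a meeting with $M$ changes a price outside $M$ by at most $2/\sigma$. A meeting within $B\cup C$ does not increase the largest $|q_i|$ there. Consequently, up to time $T$,
\[
q_a\ge3\delta/4\quad(a\in A),\qquad |q_i|\le\delta/4\quad(i\in B\cup C).
\]
Call $j\in M$ \emph{low} if $q_j\le\delta/2$. If $j$ is low, then $(a,j)$ is eager for every $a\in A$. We will show that many servers are low on average.

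Let the \emph{deficit} of $j\in M$ be $(-\delta/4-q_j)_+$. The total deficit starts below $N$. By Lemma~\ref{lem:window} it never grows; for a meeting within $M$ we use convexity and the fact that the sum of the two prices is preserved. When $j$ meets $k\in A\cup B$, exactness gives $q'_j\ge q'_k$, which erases the deficit of $j$. Meetings with $A$ and with $B$ are equally likely. So the expected total deficit erased by $A$ is at most $N/2$. A shipment to $j$ exceeds the deficit of $j$ by at most $2\delta$. Hence
\[
\E X_t\le N/2+2\delta T=0.6N\qquad(t\le T).
\]
Thus, in expectation, at least $N/3$ servers of $M$ hold at most $0.9$ units owned by $A$.

Suppose that such a server $j$ meets $i\in C$. Afterwards either $q'_j\le q'_i$, or $j$ holds no requests of $B$ and $l'_j\le0.9$. In both cases $j$ is low. A given server meets $C$ with probability at least $1/(8N)$, and it takes part in the step with probability $1/(2N)$. So the number $\Lambda_t$ of low servers satisfies
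\[
\E\Lambda_{t+1}-\E\Lambda_t\ge\frac{N/3-\E\Lambda_t}{8N}-\frac{\E\Lambda_t}{2N}.
\]
Since $\Lambda_T\le N=\Lambda_0$, summation gives $\overline\Lambda\ge N/15$. We apply Lemma~\ref{lem:eager} to the pairs $(a,j)$ with $j$ low, with $\nu=2N$ and $\alpha=1/120$.
\end{proof}

\section{Time versus size}

So far the lower bounds concerned algorithms that take the best step whatever it does to the tables. We now let the algorithm aim for sparsity.

We use the four-region network with the following \emph{warm start}. Each server of $B$ has one unit of load on a server of $M$, a different one for each owner, and all other load is at home. No table has more than two entries. In both instances below, the initial reduced prices are positive on $A$ and zero elsewhere. If the own loads of $A$ were lowered to make $q=0$ there too, the assignment would be optimal by~\eqref{eq:reduced}. So we start from an optimum that has just been hit by a load spike in $A$.

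We say that an algorithm \emph{saves $\Gamma$ in $T$ steps} if $\Phi_T\le\Phi_0-\Gamma$ with probability at least $1/2$. It does so \emph{with $S$ entries} if, with probability at least $1/2$, both $\Phi_T\le\Phi_0-\Gamma$ and $S_T\le S$.

\subsection{Cautious algorithms}\label{sec:cautious}

For $0<b\le1$, the instance $I(b)$ has identical servers whose load function has a knee of width $b$. We set $f(0)=0$, $f'=1/2$ on $[0,1]$, and $f'=3/2$ on $[1+b,\infty)$. On $[1,1+b]$ the graph of $f''$ is a triangle of height $2/b$. The price function $h'(l)=f(l)+lf'(l)$ satisfies
\[
h'(l)=l\ \text{ on }[0,1],\qquad 2\le h'(1+b)\le5,\qquad h''=3\ \text{ on }[1+b,\infty),\qquad h''\le7/b .
\]
Let $l^\circ\in[1+b,3]$ solve $h'(l^\circ)=5$. A server owns $l^\circ+1/3$ load in $A$, and $l^\circ+1$ load in $B$. At the warm start $q=1$ on $A$ and $q=0$ elsewhere, and $\Phi_0=\Theta(m)$. By~\eqref{eq:reduced} and convexity,
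\begin{equation}\label{eq:saving}
\Phi_0-\Phi\le X .
\end{equation}

Under a cautious algorithm, Lemma~\ref{lem:window} keeps all entries tight and all reduced prices in $[0,1]$. So $x_a=(1-q_a)/3\le1/3$ for $a\in A$, and the loads in $M$ stay in $[1,1+b]$. A shipment needs a meeting of some $a\in A$ with some $j\in M$, in which only requests of $a$ can move. Therefore \emph{a step makes at most one shipment, and its size is at most $b$}.

\begin{theorem}\label{thm:cautious}
Let $m=4N$, and consider $2$-gossip algorithms on $I(N^{-1/2})$ with the warm start.
\begin{compactenum}[(a)]
\item Every exact algorithm lowers the cost by $\Omega(m)$ within $O(m^{3/2})$ steps, with probability $1-o(1)$.
\item If a cautious algorithm saves $\gamma m>0$ in $T$ steps with $S$ entries, then $ST\ge\gamma^2m^3/34$.
\item If a cautious algorithm saves $\gamma m>0$ in $T$ steps, and no table of $A$ ever has more than $d\le\gamma\sqrt m/2$ entries, then $T\ge\gamma m^{5/2}/(2d^2)$.
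\end{compactenum}
\end{theorem}
\begin{proof}
(a) During the first $T_0=\lfloor N^{3/2}/100\rfloor$ steps we have $X\le N/100$. The loads in $B\cup M$ never fall below their initial values, so the total load in $C$ is at most $X$. Hence at least half of $A$ has $q\ge3/4$, at least half of $C$ has $q\le1/4$, and at least half of $M$ holds $1/2$ or more units owned by $B$.

Take such a server $j\in M$. If $q_j\le1/2$, it can receive load from $N/2$ servers of $A$ across a reduced price gap of at least $1/4$. Otherwise it can pass load to $N/2$ servers of $C$ across such a gap. In either case the entries involved are tight, and moving $y=b/56$ units gains at least
\[
y/4-7y^2/b=b/448 .
\]
There are at least $N^2/4$ such pairs among fewer than $8N^2$. So, whatever the history, a step gains at least $b/448$ with probability at least $1/32$. By the Chernoff bound, with probability $1-o(1)$ this happens at least $T_0/64$ times. No step increases the cost, and the total gain is $\Omega(N)$.

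(b) We have $Y_t\le b^2=4/m$, so Lemma~\ref{lem:merge} gives $\E Q_T\le17T/m$. By~\eqref{eq:cs} and~\eqref{eq:saving}, $Q_T\ge\gamma^2m^2/S$ with probability at least $1/2$. The claim follows.

(c) Call a step a \emph{collision} for $a\in A$ if both servers hold requests of $a$ before it. A step can lower $d_a$ only if it is a collision without a shipment of $a$, and then by one. A shipment of $a$ without a collision raises $d_a$ by one. So the number of shipments of $a$ is at most $d$ plus the number of its collisions. A step is a collision for $a$ with probability at most $d^2/m^2$.

By~\eqref{eq:saving}, the expected total number of shipments is at least $\gamma m/(2b)=2\gamma N^{3/2}$. Therefore
\[
2\gamma N^{3/2}\le Nd+NTd^2/m^2 .
\]
As $d\le\gamma\sqrt N$, we get $T\ge\gamma\sqrt N\,m^2/d^2$.
\end{proof}

By part (a) and Theorem~\ref{thm:upper}, MinE attains the bound in (b) up to a constant factor. Its fragmentation on this instance affects a constant fraction of all load. Indeed, at time $T_0$ we have $X=\Omega(m)$ with probability $1-o(1)$, while $\E Q=O(\sqrt m)$. So for large $m$, with probability at least $0.9$, it takes $\Omega(m^{3/2})$ entries to carry even half of the shipped load.

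The same family shows that Theorem~\ref{thm:upper} needs the random choice of partners.

\begin{proposition}
On $I(1/(12N))$ with the warm start, some sequence of pairs leads MinE to at least $m^2/16$ entries.
\end{proposition}
\begin{proof}
Match each $j\in M$ with its own partner $j^*\in C$. For each $(a,j)\in A\times M$ in turn, balance $\{a,j\}$ and then $\{j,j^*\}$. Each $a$ ships at most $Nb=1/12$ in total, so $q_a\ge3/4$. Each $j$ receives at most $1/12$ from $A$. So $j$ always holds requests of $B$, and the load of $j^*$ is at most $1/12$. Thus $q_j\le1/12$ at the start and after each step $\{j,j^*\}$. Every step $\{a,j\}$ therefore creates the entry $(a,j)$, and no later step can remove it.
\end{proof}

\subsection{Safe algorithms}\label{sec:safe}

An algorithm that overshoots may ship larger pieces. To do so it must push a server far from its equilibrium, or put requests in an expensive place. If the initial error is small, a safe algorithm can afford this only at a few servers at a time, and a random pair rarely includes them.

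The instance $J$ has linear servers, of speed $N$ in $A\cup C$ and of speed $1$ in $B\cup M$. A server owns $5N+1$ load in $A$, and $6$ load in $B$. At the warm start $q=1/N$ on $A$ and $q=0$ elsewhere. Unlike in Section~\ref{sec:cautious}, the initial error is a vanishing fraction of the cost.

\begin{theorem}\label{thm:safe}
Let $m=4N$, and consider $2$-gossip algorithms on $J$ with the warm start. The initial error is at most $1/2$, and the following hold.
\begin{compactenum}[(a)]
\item Some algorithm that never increases the cost lowers it by at least $1/160$ within $O(m^{3/2})$ steps, with probability $1-o(1)$. It uses $O(m^{3/2})$ entries.
\item Fix $\gamma>0$. If a safe algorithm saves $\gamma$ in $T$ steps with $S$ entries, then $ST=\Omega(m^3)$.
\end{compactenum}
\end{theorem}
\begin{proof}
Put $v_i=l_i-\pi_is_i=s_iq_i$. By~\eqref{eq:reduced}, up to an additive constant the cost equals
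\begin{equation}\label{eq:energy}
\sum_i\frac{v_i^2}{2s_i}+\sum_{k,i}\hat c_{ki}r_{ki}.
\end{equation}
This expression is non-negative. Initially $v=1$ on $A$ and $v=0$ elsewhere, so it equals $1/2$.

(a) We let the loads in $M$ oscillate with growing amplitude, as in over-relaxation~\cite{young}. Assume that $N$ is large, and let $\eta=1/(4N)$ and $K=\lfloor\sqrt N/2\rfloor$. Each $j\in M$ makes transfers numbered $\tau=3,\dots,K$, in this order, each at the first opportunity. Transfer $\tau$ has size $(2\tau-1)\eta\le1/8$. For odd $\tau$, server $j$ takes load from a server $a\in A$ with $v_a\ge7/8$. For even $\tau$, it passes requests of $B$ to a server $i\in C$ with $v_i\le1/8$. All other meetings are skipped.

The transfers of $j$ have total size $(K^2-4)\eta\in[1/20,1/16]$. So $j$ never runs out of requests of $B$. Moreover, at least half of $A$ and half of $C$ always qualify as partners.

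After transfer $\tau$, the price $q_j$ is $(2+\tau)\eta$ for odd $\tau$ and $(2-\tau)\eta$ for even $\tau$. During an odd transfer, $q_j$ has mean $5\eta/2$, while $q_a\ge3\eta$. During an even transfer, $q_j$ has mean $3\eta/2$, while $q_i\le\eta$. So every transfer gains at least $\eta/2$ per unit moved. Together they gain at least $N\eta/40=1/160$.

In each step, an unfinished server $j$ makes its next transfer with probability at least $1/(16N)$. By the Chernoff and union bounds, all servers finish within $32NK$ steps with probability $1-o(1)$. Each transfer adds at most one entry.

(b) Let $w_i$ be the load on $i$ in entries that are not tight. A safe algorithm keeps~\eqref{eq:energy} at most $1/2$. Hence, at all times,
\[
\sum_{j\in M}v_j^2\le1,\qquad\sum_{a\in A}v_a^2\le N,\qquad\sum_iw_i\le\frac14 .
\]
Since $x_a=1-v_a+w_a$, we get $\sum_ax_a^2\le9N$, so Lemma~\ref{lem:merge} applies.

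Let $\xi_i=w_i+|v_i|$ for $i\in M$, and $\xi_i=w_i$ otherwise. Then $\sum_i\xi_i^2\le2$. Consider a shipment of size $y$ from $a$ to $i$. If $i\notin M$, then $y\le w'_i$. If $i\in M$, then $y=(v'_i-v_i)+(w'_a-w_a)$. In both cases $y\le\xi_i+\xi'_i+\xi'_a$. A step on $\{i,j\}$ makes at most two shipments, so
\[
Y_t\le6\bigl(\xi_i^2+\xi_j^2+(\xi'_i)^2+(\xi'_j)^2\bigr).
\]
The pair is independent of the current state, so $\E(\xi_i^2+\xi_j^2)\le4/m$. Each primed value is either the unprimed value at the next step of the same server, or its value at time $T$. Therefore $\sum_{t<T}\E Y_t\le48T/m+12$, and Lemma~\ref{lem:merge} gives $\E Q_T=O(1+T/m)$.

By~\eqref{eq:reduced} and convexity, $\Phi_0-\Phi\le X/N$. So saving $\gamma$ requires $X_T\ge\gamma N$. At most $2T$ of the values $x_a$ are nonzero, so $X_T^2\le18NT$, and thus $T=\Omega(m)$. It follows that $\E Q_T=O(T/m)$. By~\eqref{eq:cs}, $\E Q_T\ge\gamma^2N^2/(2S)$. Hence $ST=\Omega(m^3)$.
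\end{proof}

\section{Conclusions}

The sparsity of optimal load balancing does not carry over to the intermediate solutions of gossip algorithms. With exact acyclic steps on uniformly random groups of $g$ servers, the worst-case expected size of the routing tables after a cold start is $\Theta(m^{3/2}/\sqrt g)$. For MinE this is $\Theta(\sqrt m)$ entries per server, even with linear servers and metric latencies.

A different rule for dividing the load within a random pair cannot always remove these entries for free. On our two warm-start instances, a constant fraction of the error can be removed in $O(m^{3/2})$ steps. Doing so with $O(m)$ entries takes $\Omega(m^2)$ steps, for cautious algorithms on the first instance and for safe algorithms on the second.

Three questions remain open. We do not know whether Theorem~\ref{thm:groups} holds with metric latencies for all $g$. We have matched $ST=\Omega(m^3)$ only where $S$ and $T$ are both of order $m^{3/2}$. Finally, our bounds concern uniformly random partners, and it would be interesting to know how much is gained when servers that share an owner may seek each other out.

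\begin{thebibliography}{99}

\bibitem{alistarh}
D.~Alistarh, J.~Aspnes, D.~Eisenstat, R.~Gelashvili, and R.~L. Rivest.
Time-space trade-offs in population protocols.
In \emph{Proc. SODA}, 2017.

\bibitem{doty}
D.~Doty and D.~Soloveichik.
Stable leader election in population protocols requires linear time.
In \emph{Proc. DISC}, 2015.

\bibitem{feuilloley}
L.~Feuilloley, J.~Hirvonen, and J.~Suomela.
Locally optimal load balancing.
In \emph{Proc. DISC}, 2015. arXiv:1502.04511.

\bibitem{jaggi}
M.~Jaggi.
Revisiting Frank--Wolfe: Projection-free sparse convex optimization.
In \emph{Proc. ICML}, 2013.

\bibitem{kst}
T.~K\H{o}v\'ari, V.~T. S\'os, and P.~Tur\'an.
On a problem of K.~Zarankiewicz.
\emph{Colloquium Mathematicum}, 3:50--57, 1954.

\bibitem{li}
L.~Li and N.~Yamashita.
Block coordinate descent network simplex methods for optimal transport.
arXiv:2506.21231, 2025.

\bibitem{liu}
Z.~Liu, M.~Lin, A.~Wierman, S.~H. Low, and L.~L.~H. Andrew.
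Greening geographical load balancing.
In \emph{Proc. SIGMETRICS}, 2011.

\bibitem{necoara}
I.~Necoara, Y.~Nesterov, and F.~Glineur.
Random block coordinate descent methods for linearly constrained optimization over networks.
\emph{Journal of Optimization Theory and Applications}, 173:227--254, 2017.

\bibitem{delay}
P.~Skowron and K.~Rzadca.
Network delay-aware load balancing in selfish and cooperative distributed systems.
arXiv:1212.0421, 2012.

\bibitem{impatient}
P.~Skowron and K.~Rzadca.
We are impatient: Algorithms for geographically distributed load balancing with (almost) arbitrary load functions.
arXiv:1402.2090, 2014.

\bibitem{xie}
Y.~Xie, Z.~Wang, and Z.~Zhang.
Randomized methods for computing optimal transport without regularization and their convergence analysis.
arXiv:2212.07046, 2022.

\bibitem{young}
D.~Young.
Iterative methods for solving partial difference equations of elliptic type.
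\emph{Transactions of the American Mathematical Society}, 76:92--111, 1954.

\end{thebibliography}

\end{document}
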